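# On the Uniqueness of Nonsymmetric Nonparametric Measures of Dependence

Claude

*Autonomous unpublished manuscript*

Many measures satisfy Li's axioms for nonsymmetric dependence, and they rank the same copulas differently. We add one condition, an ordinal form of Shannon's grouping axiom: stronger dependence inside one cell of a 2×2 table must mean stronger dependence overall. Spearman's rho, Kendall's tau and mutual information all have this property. We prove that a measure satisfying Li's axioms, the Data Processing Inequality (DPI) and this condition is a strictly increasing function of Chatterjee's correlation. No integral form, additivity or continuity is assumed. On contingency tables, dropping the axiom of complete dependence adds exactly one family, the symmetric informations of Rényi–Tsallis type. For a vector response the axioms have no solution.

## 1. Introduction

A measure of dependence is used mainly to rank relationships. The ranking depends on the measure, so one would like a reason to prefer one measure to all others. Shannon's axioms give such a reason for entropy. Rényi (1959) began a similar programme for dependence, and Li (2015) carried it over to nonsymmetric measures, which equal one exactly when $Y$ is a function of $X$.

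Li's axioms leave a wide choice. They hold for the normalized $L^p$ distances between $\partial_1C(u,v)$ and $v$, where $C$ is the copula and $1\le p<\infty$. The case $p=1$ is the measure of Trutschnig (2011). The square of the case $p=2$ is

$$\xi(C)=6\int_0^1\!\!\int_0^1(\partial_1C(u,v)-v)^2\,du\,dv, \tag{1}$$

introduced by Dette, Siburg and Stoimenov (2013) and now named after Chatterjee (2021). Later work has supplied further families and general criteria for membership (Strothmann, Dette and Siburg, 2024; Borgonovo et al., 2025; Ansari and Fuchs, 2025; Siburg, 2026). We know of no earlier axioms that single out one of these measures.

This paper shows that one qualitative condition singles out $\xi$. The partial derivative, the integral and the exponent 2 in (1) are all consequences of it. Li compared two kinds of measures, symmetric ones built from the copula density and nonsymmetric ones built from $\partial_1C$. We will see that the two kinds arise as the two branches of a single functional equation. The symmetric branch has one parameter, and the nonsymmetric branch is the single point $\xi$.

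Section 2 states the axioms. Section 3 gives the basic properties of patchwork copulas and turns a ranking into a linear scale. Section 4 proves the characterization. Section 5 gives examples, and Section 6 concludes. The Appendix passes from tables to arbitrary copulas.

## 2. Axioms of dependence measure

A measure is a real function $R$ of the copula $C$ of continuous random variables $X,Y$, read as the dependence of $Y$ on $X$. We write $(U,V)$ for a pair with distribution $C$, $\lambda$ for Lebesgue measure on $I=[0,1]$, $\Pi(u,v)=uv$ and $M(u,v)=\min(u,v)$. Li's first two axioms say that $R$ is defined for all such pairs and need not be symmetric. The others are:

c″) $0\le R(C)\le1$;

d″) $R(C)=0$ if and only if $C=\Pi$;

e″) $R(C)=1$ if and only if $V$ is almost surely a Borel function of $U$;

f″) $R$ is unchanged when a Borel bijection is applied to $X$.

Let $(A*B)(u,v)=\int_0^1\partial_2A(u,t)\,\partial_1B(t,v)\,dt$. If $X',X,Y$ is a Markov chain, then $C_{X'Y}=C_{X'X}*C_{XY}$ (Darsow, Nguyen and Olsen, 1992). Li derived f″) for the measures above from the stronger property

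(DPI) $R(A*B)\le R(B)$.

DEFINITION 2.1. A *table* is a copula $T$ whose density is a positive constant on each cell $I_i\times J_j$ of a finite grid. The columns $I_i$ have lengths $p_i$, the rows $J_j$ have lengths $q_j$, and $m_{ij}=P(V\in J_j\mid U\in I_i)$. Given copulas $A_{ij}$, the *patchwork* $T[A_{ij}]$ gives each cell the same mass as $T$ does, and distributes it according to $A_{ij}$ rescaled to that cell.

This is a standard construction of copulas (Durante, Saminger-Platz and Sarkoci, 2009). The table describes dependence between classes, and the $A_{ij}$ describe dependence within them. Our additional axiom is the following.

(G) *Grouping.* Let $T$ have at most two columns and two rows. Suppose that two patchworks $C,C'$ over $T$ differ in one cell only, where they contain $A,A'$ respectively. Then $R(C)\le R(C')$ if and only if $R(A)\le R(A')$.

We also consider measures defined on tables alone. Each axiom is then required only when all the copulas at which $R$ is evaluated are tables.

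The idea behind (G) is old. Shannon (1948) and Faddeev (1956) characterized entropy by a grouping identity with prescribed weights. The ordinal version is called subgroup consistency in economics (Foster and Shorrocks, 1991). The closest result we know is that of Frankel and Volij (2011), who characterized mutual information for unordered categories by ordinal axioms. Here the classes are intervals, and this is what allows a nonsymmetric solution.

## 3. Basic properties of patchwork copulas

For $\alpha\in\mathbb R$, define $\varphi_\alpha$ by $\varphi_\alpha''(x)=x^{\alpha-2}$ and $\varphi_\alpha(1)=\varphi_\alpha'(1)=0$. For a table with density $c$, put

$$I_\alpha=\int_0^1\!\!\int_0^1\varphi_\alpha(c(u,v))\,du\,dv. \tag{2}$$

These are the power divergences of Cressie and Read (1984). Thus $I_1$ is Shannon's mutual information and $2I_2$ is Pearson's mean square contingency. For $\alpha>0$, the Rényi and Tsallis measures of order $\alpha$ in Li (2015) are monotone functions of $I_\alpha$.

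PROPOSITION 3.1. For any grid, the identity

$$F(T[A_{ij}])=F(T)+\sum_{i,j}w_{ij}F(A_{ij}) \tag{3}$$

holds with the following weights, the $A_{ij}$ being tables in the case of $I_\alpha$. In particular these measures satisfy (G).

| $F$ | $\xi$ | $I_\alpha$ | Spearman's rho | Kendall's tau |
|---|---|---|---|---|
| $w_{ij}$ | $p_iq_jm_{ij}^2$ | $p_iq_j^{1-\alpha}m_{ij}^\alpha$ | $p_i^2q_jm_{ij}$ | $p_i^2m_{ij}^2$ |

PROOF: In rescaled coordinates $(s,t)$ on a cell, the patchwork equals $T+p_im_{ij}(A_{ij}-\Pi)(s,t)$. Integration gives the formula for rho. Differentiation gives

$$\partial_1T[A_{ij}]-v=(\partial_1T-v)+m_{ij}(\partial_1A_{ij}(s,t)-t).$$

The first term does not depend on $s$ and the second has integral zero over $s$, which gives the formula for $\xi$. For $I_\alpha$, note that $\varphi_\alpha(cx)-c^\alpha\varphi_\alpha(x)$ is affine in $x$. For tau, two independent points in different cells have a probability of concordance that does not depend on the $A_{ij}$. □

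Rockel (2025) obtained the formulas for $\xi$, rho and tau on equally spaced grids with completely dependent cells of various kinds.

DEFINITION 3.2. Let $\mu_u$ be the conditional law of $V$ given $U=u$. The *profile* $\pi_C$ is the law of the random measure $\mu_U$.

This is the distribution of posteriors used by Blackwell (1953). The profiles are exactly the probability measures $\pi$ on the space of laws on $I$ with barycenter $\int\mu\,\pi(d\mu)=\lambda$. They form a convex set, and so do the profiles of tables.

PROPOSITION 3.3. Under DPI, $R(C)$ depends only on $\pi_C$. Moreover, let $V$ be uniform, let $Z'$ be a function of a random element $Z$, and let $\pi,\pi'$ be the laws of $P(V\in\cdot\mid Z)$ and $P(V\in\cdot\mid Z')$. Then $R(\pi')\le R(\pi)$. On tables, the first assertion also follows from f″).

PROOF: Let $C,C'$ be any copulas with profiles $\pi,\pi'$, and let $\mu_u,\mu'_u$ be their conditional laws. Using independent randomizations, draw $U$ from $\lambda$ conditioned on $\mu_U=P(V\in\cdot\mid Z)$, and $U'$ from $\lambda$ conditioned on $\mu'_{U'}=P(V\in\cdot\mid Z')$. Then $(U,V)$ has copula $C$, $(U',V)$ has copula $C'$, and the law of $V$ given $(U,U')$ is $\mu_U$. Hence $C'=C_{U'U}*C$ and $R(C')\le R(C)$. The case $Z'=Z$ gives the first assertion.

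Two tables with the same profile differ by a rearrangement of finitely many intervals of the first axis. This proves the last assertion. □

PROPOSITION 3.4. Let $R$ be defined on all copulas or on all tables. Suppose that it is nonconstant, depends only on the profile, and satisfies (G). Then $R=h\circ F$, where $h$ is strictly increasing, $F$ is affine in the profile, and $F(\Pi)=0$. For each $T$ with at most two columns and two rows, (3) holds with some weights $w_{ij}>0$.

PROOF: Write $A\sqcup_tB$ for the patchwork with one row and columns of lengths $t,1-t$. Its profile is $t\pi_A+(1-t)\pi_B$. So (G) gives, for $0<t<1$,

$$R(\pi)\le R(\pi')\iff R(t\pi+(1-t)\sigma)\le R(t\pi'+(1-t)\sigma). \tag{4}$$

The von Neumann–Morgenstern theorem (Fishburn, 1970, Theorem 8.4) says that a ranking of a convex set satisfying (4) is represented by an affine function if it is Archimedean. This means that whenever $R(\pi_0)<R(\sigma)<R(\pi_1)$, there are $s,t\in(0,1)$ with $R(\pi_s)<R(\sigma)<R(\pi_t)$, where $\pi_s=(1-s)\pi_0+s\pi_1$.

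We verify this by the usual argument against lexicographic orders. If no such $s$ exists, then for $0<s<s'<1$,

$$R\Big(\frac{\pi_s+\pi_0}2\Big)<R\Big(\frac{\pi_s+\sigma}2\Big)\le R\Big(\frac{\pi_s+\pi_{s'-s}}2\Big)=R\Big(\frac{\pi_{s'}+\pi_0}2\Big).$$

This produces uncountably many disjoint nonempty open intervals, which is impossible. The same argument for $-R$ gives $t$. Thus $F$ exists.

By (G), $F(T[A_{ij}])$ is a function $\Gamma$ of the numbers $F(A_{ij})$, strictly increasing in each. The profile of $T[A_{ij}\sqcup_tB_{ij}]$ is the mixture, with weights $t,1-t$, of the profiles of $T[A_{ij}]$ and $T[B_{ij}]$. Hence $\Gamma$ is affine. Filling every cell with $\Pi$ shows that $\Gamma(0)=F(T)$. □

## 4. Characterization of the measures

THEOREM 4.1. A measure $R$ on all copulas satisfies c″), d″), e″), DPI and (G) if and only if $R=h\circ\xi$, where $h$ is strictly increasing, $h(0)=0$ and $h(1)=1$.

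THEOREM 4.2. Let $R$ be a nonconstant measure on tables that satisfies (G) and one of the following:

(i) DPI;

(ii) f″), and continuity in the cell probabilities for each number of rows and columns.

Then $R$ is a strictly monotone function of $\xi$, or of $I_\alpha$ for some $\alpha\in\mathbb R$. In case (i) the function is increasing.

Conversely, $\xi$ and $I_\alpha$ satisfy (G), (i) and (ii); for DPI see Li (2015). So the list is exact.

For the next two propositions, let $R$ and $F$ be as in Proposition 3.4, with $R$ nonconstant on tables. Let $\mathcal D$ be the set of positive step probability densities on $I$. Let $\mathcal D_b$ be the set of probability densities that are bounded and bounded away from zero. We take $\mathcal K=\mathcal D$, and also allow $\mathcal K=\mathcal D_b$ if $R$ is defined on all copulas.

Extend $F$ linearly from the finitely supported profiles on $\mathcal K$ to all finitely supported signed measures on $\mathcal K$. This gives a function $\Phi:\mathcal K\to\mathbb R$ with $\Phi(1)=0$ such that, for those profiles,

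$$F(\pi)=\int\Phi\,d\pi. \tag{5}$$

Since $F$ is nonconstant on tables, $\Phi$ is not affine on $\mathcal D$.

For small $\varepsilon>0$, each $f\in\mathcal K$ has a *companion* $f^*=(1-\varepsilon f)/(1-\varepsilon)\in\mathcal K$, and $\varepsilon\delta_f+(1-\varepsilon)\delta_{f^*}$ is a profile. If $f=\theta f_1+(1-\theta)f_2$, then splitting the atom at $f$ accordingly changes (5) by

$$\varepsilon\,[\theta\Phi(f_1)+(1-\theta)\Phi(f_2)-\Phi(f)]. \tag{6}$$

The *shape* of a law on an interval is its conditional law on that interval, rescaled to $I$. For $a=(q,m)\in(0,1)^2$, let $g_1\oplus_ag_2$ be the law with mass $m$ and shape $g_1$ on $[0,q]$, and shape $g_2$ on $[q,1]$. Pairs are multiplied and divided coordinatewise, and $e=(1,1)$.

PROPOSITION 4.3. There is a multiplicative function $\chi:(0,\infty)^2\to(0,\infty)$ with the following property. Fix a partition of $I$ into intervals with lengths $q_j$ and positive masses $m_j$. If $f$ has these masses and shapes $g_j\in\mathcal K$, then

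$$\Phi(f)=\sum_j\chi(q_j,m_j)\Phi(g_j)+\text{an affine function of }(g_j). \tag{7}$$

PROOF: Take the $2\times2$ table whose columns have conditional densities $1\oplus_a1$ and its companion. Any finitely supported law of $(g_1,g_2)$ on $\mathcal K^2$ with mean $(1,1)$ can be realized by filling the two cells of the first column with copulas. Put $\chi(a)=w_{11}/\varepsilon$ and $\tilde\chi(e-a)=w_{12}/\varepsilon$. By (3) and (5),

$$\Phi(g_1\oplus_ag_2)-\chi(a)\Phi(g_1)-\tilde\chi(e-a)\Phi(g_2)$$

has the same integral under all these laws. Splitting an atom as in (6) shows that it is affine.

Next, with $c=b(e-a)/(e-ab)$, we have

$$(g_1\oplus_ag_2)\oplus_bg_3=g_1\oplus_{ab}(g_2\oplus_cg_3).$$

Since $\Phi$ is not affine, we may compare the coefficients of $\Phi(g_1),\Phi(g_3),\Phi(g_2)$:

$$\chi(a)\chi(b)=\chi(ab),\qquad \tilde\chi(e-b)=\tilde\chi(e-ab)\tilde\chi(e-c),\qquad \chi(b)\tilde\chi(e-a)=\tilde\chi(e-ab)\chi(c).$$

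Here $e-b=(e-ab)(e-c)$, and $ab,c$ range independently over $(0,1)^2$. So $\chi$ and $\tilde\chi$ are multiplicative, and they extend to homomorphisms of $(0,\infty)^2$. The third identity says that they agree at $(e-a)/(e-ab)$, an arbitrary point of $(0,1)^2$. This proves (7) for two intervals, and the general case follows by induction. □

PROPOSITION 4.4. Suppose that, for each fixed partition of $I$, $\Phi$ is continuous on the densities in $\mathcal D$ that are constant on its intervals. Then on tables $F$ is a nonzero multiple of $\xi$ or of some $I_\alpha$.

PROOF: For a partition $0=v_0<\dots<v_n=1$, use the coordinates $y_j=\int_0^{v_j}f$, $1\le j\le n-1$. In this proof $\partial_j=\partial/\partial y_j$. Put $y_0=0$, $y_n=1$, $P_j=(v_j,y_j)$ and $a_j=P_j-P_{j-1}$. Equation (7) implies the following splitting property.

(S) With a node $P_j$ held fixed, $\Phi$ is a function of the part to its left plus a function of the part to its right.

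*Step 1: smoothness.* Choose $f_1,f_2\in\mathcal D$ and $\theta$ for which the bracket in (6) is nonzero. Replacing each density $g$ in it by $g\oplus_{(q,m)}1$ multiplies it by $\chi(q,m)$. So $\chi$ is continuous in $m$, and therefore

$$\chi(q,m)=\chi(q,1)\,m^\alpha\quad\text{for some }\alpha\in\mathbb R.$$

Put $\omega(q,m)=\chi(q,m)/m^2$. Let $\psi_\theta$ be the second derivative, as a distribution, of $x\mapsto\Phi(1\oplus_{(\theta,x)}1)$. Applying (7) with $[v_{j-1},v_{j+1}]$ as one interval gives, in the sense of distributions,

$$\partial_j^2\Phi=\omega(a_j+a_{j+1})\,\psi_\theta(x),\qquad(\theta,x)=\frac{a_j}{a_j+a_{j+1}}. \tag{8}$$

Take $n=4$ and $j=2$, so that $x=(y_2-y_1)/(y_3-y_1)$. By (S), $\partial_1\partial_3\Phi=0$. Applying $\partial_1\partial_3$ to (8) therefore gives

$$x(1-x)\psi_\theta''+(\alpha-3)(2x-1)\psi_\theta'-(\alpha-2)(\alpha-3)\psi_\theta=0.$$

This equation is nonsingular on $(0,1)$, so $\psi_\theta$ is smooth there. By (8), the Laplacian of $\Phi$ is smooth for every partition. By Weyl's lemma, $\Phi$ is smooth in the $y_j$.

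*Step 2: the Hessian.* By (S), $\partial_i\partial_j\Phi=0$ if $|i-j|\ge2$, and $\partial_{j-1}\partial_j\Phi$ depends only on $P_{j-1}$ and $P_j$. Write the latter derivative as $\omega(a_j)k(l,r)$, where $l=P_{j-1}/a_j$ and $r=(e-P_j)/a_j$.

Passing from $f$ to $f\oplus_c1$ multiplies this derivative by $\omega(c)$ and multiplies $a_j$ by $c$. It fixes $l$, and by a choice of $c$ it replaces $r$ by any pair that is larger in both coordinates. Hence $k$ does not depend on $r$. Using $1\oplus_cf$, we see that it does not depend on $l$ either. So $k$ is constant.

By (8), $\partial_j^2\Phi=H(a_j,a_{j+1})$, where $H$ is defined for all positive pairs and $H(ca,cb)=\omega(c)H(a,b)$. Property (S) at the node $(\frac12,\frac12)$ gives

$$H(a,b)+H(a',b')=H(a,b')+H(a',b)$$

for small arguments, and by homogeneity for all arguments. So $H(a,b)=H_1(a)+H_2(b)$, with $H_1(a)+H_2(a)=\omega(a)H(e,e)$. Put $N=(H_1-H_2)/2$, and define constants $\beta,\gamma$ by

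$$\beta/3+\gamma=H(e,e)/2,\qquad\beta/3-2\gamma=2k.$$

Let $D$ be piecewise linear with $D(v_j)=d_j$ and $d_0=d_n=0$. The second derivative of $\Phi$ at $f$ in the direction $D'$ is then

$$\sum_{j=1}^n\Big\{\omega(a_j)\Big[\beta\,\frac{d_{j-1}^2+d_{j-1}d_j+d_j^2}{3}+\gamma(d_j-d_{j-1})^2\Big]+N(a_j)(d_j^2-d_{j-1}^2)\Big\}. \tag{9}$$

*Step 3: refinement.* Expression (9) cannot change when the partition is refined. Take an interior interval, with $a_j=a$ arbitrary in $(0,1)^2$, and divide it in the ratio $\theta:1-\theta$. Let the values of $D$ at the three nodes be $d$, $d+\theta z$, $d+z$. Put $\eta(\theta)=\omega(\theta,\theta)$. The coefficients of $d^2$ give

$$\beta\,[\eta(\theta)+\eta(1-\theta)-1]=0.$$

A positive multiplicative function whose values at $\theta$ and $1-\theta$ always sum to one is less than one on $(0,1)$. It is therefore increasing, hence a power, hence the identity. So either $\beta=0$ or $\eta(\theta)=\theta$. In both cases the whole $\beta$ term is unchanged by the refinement, since the fraction in (9) is the mean of $D^2$ over the interval.

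The coefficients of $dz$ and $z^2$ now give

$$N(a)=\theta N(\theta a)+(1-\theta)N((1-\theta)a),$$

$$\gamma\,\omega(a)\,[1-\theta^2\eta(\theta)-(1-\theta)^2\eta(1-\theta)]=\theta(1-\theta)\,[N((1-\theta)a)-N(\theta a)].$$

Under $\theta\mapsto1-\theta$, the left side of the last equation is even and the right side is odd. So both vanish.

The left side shows that $\gamma=0$ or $\eta(\theta)=1/\theta$. In particular, $\beta\gamma=0$. The right side, with the preceding equation, shows that $N(\theta a)=N(a)$. Thus $N(q,m)=\nu(m/q)$, where $\nu$ is smooth by Step 1. Since $\omega(q,m)=\eta(q)(m/q)^{\alpha-2}$, the bilinear form of (9) is

$$Q_f(D,E)=\int_0^1\big[\beta f^{\alpha-2}DE+\gamma f^{\alpha-2}D'E'+\nu(f)(DE)'\big]\,dv. \tag{10}$$

*Step 4: third derivatives.* The derivative of $Q_f(D,D)$ in the direction $E'$ equals the derivative of $Q_f(D,E)$ in the direction $D'$. Let $D\ne0$ be supported on a short interior interval on which $f=x$ and $E=1$. Since $\int DD'=0$, the equality reads $0=\nu'(x)\int D'^2$. Hence $\nu$ is constant and the last term of (10) vanishes.

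If $\beta\neq0$, then $\gamma=0$. Take $f=1$, and take $E'=1$ on the support of $D$. The same equality gives

$$(\alpha-2)\int D^2=(\alpha-2)\int EDD'=-\tfrac12(\alpha-2)\int D^2.$$

So $\alpha=2$. Now $\Phi$ has the same Hessian as $\frac\beta2\int_0^1(\int_0^vf-v)^2dv$ for every partition. The difference is affine on $\mathcal D$ and vanishes at $1$, so (5) gives $F=\beta\xi/12$.

If $\beta=0$, then $\Phi$ has the same Hessian as $\gamma\int\varphi_\alpha(f)$, and $F=\gamma I_\alpha$. Here $\gamma\ne0$ because $F$ is nonconstant. □

PROOF OF THEOREM 4.2: Propositions 3.3 and 3.4 apply, so it remains to verify the continuity assumed in Proposition 4.4. For a fixed partition, the densities form an open simplex. Under (i), expression (6) is nonnegative. So $\Phi$ is convex and hence continuous on this simplex, and $\beta,\gamma\ge0$.

Under (ii), choose an affine basis $g_1,\dots,g_n$ in the simplex with $1$ interior to its convex hull. For small fixed $\varepsilon$ and $f$ near a given density, $f^*=\sum\theta_k(f)g_k$ with positive affine coefficients $\theta_k$. Take the table with conditional densities $f,g_1,\dots,g_n$ on columns of lengths $\varepsilon$ and $(1-\varepsilon)\theta_k(f)$. It depends continuously on $f$. So does its value under $F=h^{-1}\circ R$, because the inverse of a strictly increasing function on an interval is continuous. By (5), $\Phi$ is continuous. □

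PROOF OF THEOREM 4.1: The measure $\xi$ satisfies c″)–e″) (Dette, Siburg and Stoimenov, 2013), DPI (Li, 2015) and (G) (Proposition 3.1). This proves sufficiency.

For necessity, take $F$ on all copulas from Proposition 3.4. Then $0\le F\le F(M)$, and $F$ is nonconstant on tables by d″). As in case (i) above, we can rescale so that $F=\xi$ or $F=I_\alpha$ on tables. The weights in (3) are determined by patchworks of tables, so they are those of Proposition 3.1.

Suppose that $F=I_\alpha$ on tables. Take $T=\Pi$ with one column and two equal rows. Both weights are $\frac12$, so $F(T[M,M])=F(M)$. But $T[M,M]$ is the copula of $(2V\bmod1,V)$, which contradicts e″).

Hence $F=\xi$ on tables. By Proposition A.1, $F=\xi$ on all copulas. □

COROLLARY 4.5. Exactly one measure satisfies the conditions of Theorem 4.1 together with Rényi's condition that $R=|\rho|$ for a normal pair with correlation $\rho$. It is

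$$R=\Big(2\sin\frac{\pi(2\xi+1)}6-1\Big)^{1/2}. \tag{11}$$

PROOF: For a normal pair, $\xi=\frac3\pi\arcsin\frac{1+\rho^2}2-\frac12$ (Fuchs, 2024). This is an increasing bijection of $[0,1]$ in $|\rho|$, and $h$ must be its inverse. □

DPI and both extremal axioms can be exchanged for continuity in the metric $D_1(A,B)=\iint|\partial_1A-\partial_1B|$.

COROLLARY 4.6. A nonconstant $D_1$-continuous measure on all copulas that satisfies f″) and (G) on tables is a strictly monotone function of $\xi$.

PROOF: Checkerboard copulas are $D_1$-dense (Trutschnig, 2011), and mixing with $\Pi$ shows that tables are dense too. So Theorem 4.2(ii) applies.

Stacking $n$ copies of a table $A$ in equal rows preserves $I_\alpha(A)$ and gives a copula within $1/n$ of $\Pi$. A continuous measure that is a function of $I_\alpha$ on tables is therefore constant. So $R=h\circ\xi$ on tables. The function $h$ is continuous on $[0,1)$, because $h(t^2\xi(T))=R(tT+(1-t)\Pi)$. Density extends the identity to all copulas, with $h(1)=R(M)$. □

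Several extensions of $\xi$ to a vector response have been proposed, for example by Ansari and Fuchs (2022). The axioms make sense there as well, with rows obtained by splitting one coordinate of the response.

THEOREM 4.7. Let $V$ be uniform on $I^d$ with $d\ge2$. No measure of the dependence of $V$ on a uniform variable $U$ satisfies c″), d″), e″), DPI and (G).

PROOF: The proofs of Propositions 3.3 and 3.4 apply unchanged. Let $T$ be independence, with one column and with the range of $V_1$ split into halves. Then $F(T[A,A])=(w_1+w_2)F(A)$ for every joint law $A$.

For the law with $U=V_2$ we have $T[A,A]=A$ and $F(A)>0$. So $w_1+w_2=1$. Now take a law $B$ under which $V$ is a function of $U$. Then $R(T[B,B])=R(B)=1$. But under $T[B,B]$, the half that contains $V_1$ is independent of $U$. This contradicts e″). □

## 5. Examples

We first show what a failure of (G) looks like for Trutschnig's measure $\tau_1(C)=3D_1(C,\Pi)$. Let $T$ be the $2\times2$ table with equal rows and columns and $m_{11}=\frac34$. Fill its lower left cell with either

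$$A=\tfrac13M+\tfrac23\Pi\qquad\text{or}\qquad B=M\sqcup_\varepsilon\Pi,\quad0<\varepsilon<\tfrac13,$$

and fill the other cells with $\Pi$. Then $\tau_1(A)=\frac13>\varepsilon=\tau_1(B)$.

A copula $K$ in this cell contributes $\frac34\iint|\frac34\partial_1K(s,t)-\frac t2|\,ds\,dt$ to the total. This is $\frac3{32}$ for $A$ and $\frac3{32}+\frac\varepsilon8$ for $B$. The totals are $\frac38$ and $\frac38+\frac\varepsilon8$, so the ranking is reversed. By Theorem 4.1, every measure satisfying Li's axioms and DPI violates (G), unless it ranks all copulas as $\xi$ does.

Neither extremal axiom can be omitted from Theorem 4.1.

- The Hellinger measure $1-\iint\sqrt c$, where $c$ is the density of the absolutely continuous part, satisfies every condition except e″). Its weights in (3) are $p_i\sqrt{q_jm_{ij}}$.
- The measure $\int_0^1\sum_v\mu_u(\{v\})^2du$ satisfies every condition except d″). Its weights are $p_im_{ij}^2$.

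In both cases DPI follows from convexity in $\mu_u$.

Finally, the cells of a patchwork have uniform margins, and this restriction is needed. Consider a column with conditional density $1\oplus_{(q,1/2)}1$, $q\ne\frac12$, as a single cell with a nonuniform margin. Place a table $B\ne\Pi$ in its lower or its upper part. Each measure in Theorem 4.2 gives the two resulting copulas of this cell the same value. The totals agree only if $\chi(q,\frac12)=\chi(1-q,\frac12)$, which holds only for $I_1$. So a version of (G) for arbitrary cell margins would leave at most Shannon's mutual information, and would be incompatible with the conditions of Theorem 4.1.

## 6. Conclusion

Li's axioms, DPI and the grouping condition determine a single ranking of all copulas, that of Chatterjee's correlation. Rényi's normalization then determines a single measure. On tables, the only other nontrivial rankings compatible with DPI and grouping come from the symmetric informations $I_\alpha$, and their grouping weights prevent them from identifying complete dependence. For a vector response, at least one of the conditions must be given up. It remains to be seen what weaker form of grouping could select a measure in that case.

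## Appendix. From tables to all copulas

PROPOSITION A.1. Let $F$ be defined on all copulas, affine in the profile, and satisfy DPI and $0\le F\le F(M)$. Suppose that $F=\xi$ on tables, and that (3) holds with $w_{ij}=p_iq_jm_{ij}^2$ whenever $T$ has at most two columns and two rows. Then $F=\xi$.

PROOF: Put $\Delta=F-\xi$, a bounded affine function of the profile. Call a finite measure on the space of laws *simple* if it is finitely supported on $\mathcal D_b$. Call a copula simple if its profile is.

*Step 1: $\Delta=0$ on simple copulas.* Proposition 4.3 holds on $\mathcal D_b$ with $\chi(q,m)=qm^2$. Integrating (7) shows that (3) holds on every grid when the $A_{ij}$ are simple. In that case,

$$0\le F(T[A_{ij}])-F(T)\le F(M)\max_jq_j. \tag{A1}$$

Let $C$ be simple. We may assume that its conditional density is constant in $u$ on each of finitely many columns. Let $T_n$ be the table obtained by averaging these densities over $n$ equal rows. Then $\xi(T_n)\to\xi(C)$. Put

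$$C_n(s,t)=\Pi+s(T_n-\Pi)+t(C-T_n).$$

For $0\le t\le s\le1$, its density is bounded above and away from zero, uniformly in $n$. So for some $\delta>0$, every $C_n(s,t)$ is a simple copula on the open convex set

$$O=\{-\delta<s<1+\delta,\ -\delta<t<s+2\delta\}.$$

A convex combination of two copulas arises by choosing between them with a coin and forgetting the coin. By Proposition 3.3, $G_n(s,t)=F(C_n(s,t))$ is therefore convex on $O$. These functions are uniformly bounded, so a subsequence converges to a convex function $G\ge0$. We have $G(1,1)=F(C)$. Since $C_n(s,0)$ is a table, we also have $G(s,0)=s^2\xi(C)$.

Let $t_1<0<t_2$ and $\theta t_1+(1-\theta)t_2=0$. The corresponding mixture of the profiles of $C_n(s,t_1)$ and $C_n(s,t_2)$ is the profile of a patchwork over $C_n(s,0)$ with simple cells. By (A1),

$$\theta G(s,t_1)+(1-\theta)G(s,t_2)=G(s,0).$$

Convexity now gives $G(s,t)=s^2\xi(C)+b(s)t$ for some function $b$. Midpoint convexity between $(s+\varepsilon,t)$ and $(s-\varepsilon,-t)$, for $|t|<\delta$, gives

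$$|b(s+\varepsilon)-b(s-\varepsilon)|\le2\varepsilon^2/\delta.$$

So $b$ is constant. As $G(0,t)\ge0$ for both signs of $t$, we get $b=0$. Thus $F(C)=\xi(C)$.

*Step 2: $\Delta\ge0$.* For any $C$, consider the predictor that, with probability $1-1/k$, reports the dyadic interval of length $2^{-k}$ containing $U$, and otherwise reports an independent uniformly chosen one. Its profile is simple. Its value under $\xi$ tends to $\xi(C)$ by martingale convergence. Proposition 3.3 and Step 1 give $F(C)\ge\xi(C)$.

Let $L=\sup_C\Delta(C)<\infty$. We will show that $L\le L/2$.

*Step 3: parts of a profile.* Let $\sigma$ be a finite measure on the space of laws, with total mass $|\sigma|$, whose barycenter has a bounded density $\bar\sigma$. Call it *balanced* if $\bar\sigma$ is constant. Extend $\Delta$ to balanced measures by homogeneity. For general $\sigma$, choose a simple $\tau$ such that $\sigma+\tau$ is balanced, and put $\Delta(\sigma)=\Delta(\sigma+\tau)$.

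This is well defined. If $\tau'$ is another choice, take a simple $\rho$ with $\rho+\tau$ balanced. Then $\rho+\tau'$ is balanced too, and Step 1 gives

$$\Delta(\sigma+\tau)=\Delta(\sigma+\tau+\rho+\tau')=\Delta(\sigma+\tau').$$

The extension is additive, positively homogeneous and zero on simple measures. Balancing $\sigma$ up to any constant above $\|\bar\sigma\|_\infty$ shows that

$$0\le\Delta(\sigma)\le L\|\bar\sigma\|_\infty. \tag{A2}$$

Suppose that $\mu([0,q])=m\in(0,1)$ for $\sigma$-almost every $\mu$. Let $\sigma^-$ and $\sigma^+$ be the images of $\sigma$ under taking shapes on $[0,q]$ and $[q,1]$. We claim that

$$\Delta(\sigma)=qm^2\Delta(\sigma^-)+(1-q)(1-m)^2\Delta(\sigma^+). \tag{A3}$$

For large $K$, put $g^\pm=(K-\overline{\sigma^\pm})/(K-|\sigma|)\in\mathcal D_b$. Add to $\sigma$ an atom of mass $K-|\sigma|$ at $g^-\oplus_{(q,m)}g^+$. This changes neither side of (A3), and it balances $\sigma^-$ and $\sigma^+$. After division by $K$ we may therefore assume that both are profiles.

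Let $f^*$ be a companion of $1\oplus_{(q,m)}1$. Then $\varepsilon\sigma+(1-\varepsilon)\delta_{f^*}$ is the profile of a $2\times2$ patchwork. The cells of its first column have profiles $\sigma^\pm$, and those of its second column contain $\Pi$. Subtracting (3) for $\xi$ from (3) for $F$ proves (A3).

*Step 4: empty halves.* Let $\lambda_a$ be the uniform law on $[a,1]$, where $0<a<1$. Splitting at $q\in(a,1)$ and using (A2), we get

$$\Delta(\delta_{\lambda_a})=q\Big(\frac{q-a}{1-a}\Big)^2\Delta(\delta_{\lambda_{a/q}})\le\frac{Lq^2(q-a)}{(1-a)^2}.$$

Letting $q\downarrow a$ gives $\Delta(\delta_{\lambda_a})=0$.

Now suppose that $\mu([0,\frac12])=1$ for $\sigma$-almost every $\mu$. Let $\sigma'$ be the image of $\sigma$ under $\mu\mapsto\mu\oplus_{(1/2,1/2)}\lambda$. Equation (A3) with $q=\frac12$ gives $\Delta(\sigma')=\Delta(\sigma)/8$. With $q=\frac14$ the right shape is $\lambda_{1/3}$, and it gives $\Delta(\sigma')=\Delta(\sigma^-)/16$. Hence $\Delta(\sigma)=\frac12\Delta(\sigma^-)$. The mirror argument treats $m=0$. So for $q=\frac12$, (A3) holds for all $m\in[0,1]$, a term with zero mass being omitted.

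*Step 5: contraction.* Let $\pi$ be a profile. Draw $\mu$ from $\pi$, and round $\mu([0,\frac12])$ at random to an adjacent multiple of $1/k$, preserving its mean. Keep the shapes of $\mu$ on both halves. Let $\pi_k$ be the law of the resulting measure.

Forgetting the rounding recovers $\pi$, so $F(\pi)\le F(\pi_k)$ by Proposition 3.3. Each distribution function moves by at most $1/k$, so $\xi(\pi_k)\le\xi(\pi)+12/k$. Therefore

$$\Delta(\pi)\le\Delta(\pi_k)+12/k.$$

Write $\pi_k=\sum_{i=0}^k\sigma_i$, where $\sigma_i$ is the part on which $\mu([0,\frac12])=m_i=i/k$. The measures $\sum m_i\sigma_i^-$ and $\sum(1-m_i)\sigma_i^+$ both have barycenter $\frac12\lambda$. By (A3), nonnegativity and (A2),

$$\Delta(\pi_k)\le\tfrac12\Delta\Big(\sum_im_i\sigma_i^-\Big)+\tfrac12\Delta\Big(\sum_i(1-m_i)\sigma_i^+\Big)\le\frac L2.$$

Letting $k\to\infty$ and taking the supremum over $\pi$ gives $L\le L/2$. Hence $\Delta=0$. □
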